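# On the Limits of Exact Distributed Optimization under Time-Varying Communication Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a sum of strongly convex functions over a network whose links have heterogeneous, time-varying delays. With a constant stepsize, the distributed gradient method converges however large the delays are, but it misses the optimum. We determine when this error can be removed by a method that runs the same time-invariant linear program, with any amount of memory, at every node. On every connected regular graph of degree at least three, such a method can reach the optimum under all bounded delays if and only if each message carries at least $r$ vectors, where $r+1$ is the number of distinct eigenvalues of the graph. Since $r$ is at least the diameter, no fixed message size suffices. With $s<r$ vectors and delays up to $\tau$, the optimal settling time for a residual error $\varepsilon$ is of order $\tau\varepsilon^{-1/s}$. A cascaded gradient method attains both bounds.

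## 1 Introduction

In distributed learning and estimation, each processor holds one term of an objective function and exchanges estimates with its neighbors. The estimates arrive late, by amounts that vary across links and over time, and a reliable bound on the delays is seldom available. One would therefore like a method whose parameters are chosen once and work for all delays. For simple iterative methods, three kinds of guarantee are known.

1. *Exact methods tuned to a delay bound.* Without delays, EXTRA [19], gradient tracking [18] and ADMM converge linearly to the optimum. Related methods tolerate varying delays once their stepsizes are reduced according to a bound on those delays [8, 13, 21, 22].

2. *Exact methods for constant delays.* The scattering transformation gives exact convergence under arbitrary heterogeneous delays that do not change with time [10].

3. *Distributed gradient methods* [15]. Doan, Beck and Srikant [7] obtained a convergence rate under a uniform constant delay. They asked what happens under heterogeneous time-varying delays, and whether an upper bound on them helps. Wu, Liu, Magnússon and Johansson [23] later proved convergence under such delays with a constant stepsize that does not depend on them. The limit is not the optimum, and reducing its error to $\varepsilon$ slows the method by a factor of order $1/\varepsilon$.

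With a central server, a method can be both exact and independent of the delays [14]. To our knowledge, it has been open whether a decentralized iteration of the above kind can be both.

**Main Contributions.** We settle this question for all methods in which the nodes run a common time-invariant linear program and treat their neighbors alike. The program may have any finite memory, send different messages to different neighbors, and be designed for the given graph.

- On every connected regular graph of degree at least three, exact convergence under all bounded delays requires $r$ vectors per message, and $r$ suffice. With shorter messages, every exact method fails at some finite delay bound. A bound on the delays is then necessary for its design.
- With $s<r$ vectors, a residual error $\varepsilon$ forces a settling time of order $\tau\varepsilon^{-1/s}$, and our algorithm attains this order. So the distributed gradient method is optimal for $s=1$, and each further vector improves the exponent.

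The first lower bound extends to differentiable nonlinear programs. The results do not cover protocols that wait for numbered rounds [2], route along a labeled spanning tree, or use vanishing stepsizes. They show that some such device is needed.

The closest negative result is that of Chazan and Miranker [6], who characterized the memoryless linear iterations that converge under all bounded delays. It tests a given iteration, whereas we must exclude every way of encoding the problem, including those with integrators and non-unique equilibria. Without delays, [18, 20] show that one state variable per node is too little, and [16] bounds the speed of memoryless averaging.

Section 2 defines the model and Section 3 gives the algorithm. Section 4 states the results and Section 5 illustrates them. The proofs are in Section 6, and Section 7 lists open questions.

**Notation.** We write $\mathbf 1$ for the all-ones vector, $I$ for the identity and $\|\cdot\|$ for the Euclidean norm. A sequence $y(0),y(1),\dots$ is identified with the series $\sum_t y(t)z^t$. The coefficient of $z^k$ in $A(z)$ is $A_k$.

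## 2 Problem Formulation

Let $\mathcal G$ be a connected simple undirected graph on $n$ nodes. A *link* is an ordered pair $(i,j)$ of neighbors, and $\mathcal E$ is the set of links. Node $i$ knows $f_i$, and the nodes seek the solution $x^*$ of

$$\text{minimize }\ \sum_{i=1}^n f_i(x)\ \text{ over } x\in\mathbb R^d. \tag{1}$$

**Assumption 1.** Each $f_i$ is $\mu$-strongly convex with an $L$-Lipschitz gradient. We normalize so that $\mu\le1\le L$ and $\kappa=L/\mu\ge2$.

At time $t=0,1,\dots$, node $i$ sends $y_{ij}(t)$ to each neighbor $j$, and $j$ reads

$$\hat y_{ij}(t)=y_{ij}(t-\tau_{ij}(t)),\qquad \tau_{ij}(t)\in\{1,2,\dots\}. \tag{2}$$

All variables are zero at negative times. The numbers $\tau_{ij}(t)$ form a *pattern*, which is *bounded by $\tau$* if none exceeds $\tau$. As in [5], nothing else is assumed. A message may be skipped, read twice, or read after a newer one.

A *linear method* keeps finitely many vectors of $\mathbb R^d$ at each node, and finitely many more for each of its neighbors. At every step, each node runs the same program on these vectors and its readings. The program consists of linear combinations with constant scalar coefficients, sums over all neighbors, and evaluations of the gradient or a proximal map of $f_i$. It treats all neighbors alike. It produces the new memory, an estimate $x_i(t)$, and messages $y_{ij}(t)$ made of $s$ vectors each.

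The coefficients may depend on $\mathcal G$, $\mu$, $L$ and a target accuracy. On regular graphs with uniform weights, the distributed gradient method, EXTRA, gradient tracking and ADMM are linear methods with $s\le2$.

**Definition.** A method is *delay-proof* on a class of problems if each problem has points $x_i^\infty$ such that, for every $\tau$,

$$\mathrm{err}_\tau(t):=\sup_{\text{patterns bounded by }\tau}\ \max_i\|x_i(t)-x_i^\infty\|\longrightarrow0 .$$

It is *exact* if moreover $x_i^\infty=x^*$ for all $i$.

The rate of convergence may depend on $\tau$ in any way. Our lower bounds use only the *averaging problems*, in which $d=1$ and $f_i(x)=\frac12(x-b_i)^2$. Their solution is the mean $\bar b$. The *bias* and the *settling time* of a delay-proof method are

$$\varepsilon=\sup_{b\ne0}\frac{\|x^\infty(b)-\bar b\mathbf 1\|}{\|b\|},\qquad T=\sup_{\tau\ge1}\frac1\tau\sum_{t\ge0}\mathrm{err}_\tau(t)\quad\text{for } b=\mathbf 1 .$$

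Thus $T$ is measured in units of the delay. A guarantee $\mathrm{err}_\tau(t)\le Me^{-t/(T_0\tau)}$ gives $T\le M(T_0+1)$.

Let $W$ be an irreducible symmetric stochastic matrix whose off-diagonal entries vanish outside $\mathcal E$. Denote its distinct eigenvalues by $1=\sigma_0>\sigma_1>\dots>\sigma_r$. The lower bounds use the following assumption.

**Assumption 2.** Every node has $q+1$ neighbors, where $q\ge2$, and $W$ is the adjacency matrix divided by $q+1$.

**Proposition 1.** *Under Assumption 2, a linear method acts on averaging problems by*

$$y_{ij}=A(z)\sum_{k\ne j}\hat y_{ki}+B(z)\hat y_{ji}+h(z)b_i,\qquad x_i=C(z)\sum_k\hat y_{ki}+g(z)b_i . \tag{3}$$

*Here $k$ ranges over the neighbors of $i$. The functions $A,B,C,h,g$ are real, rational and regular at $0$, of sizes $s\times s$, $s\times s$, $1\times s$, $s\times1$ and $1\times1$.*

Indeed, gradients and proximal maps are now linear in their argument and in $b_i$. So each node is a finite-dimensional time-invariant linear system that commutes with permutations of its neighbors.

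## 3 Cascaded Gradient Methods under Communication Delays

Our algorithm passes the local gradient step through $s$ consecutive averaging filters. Each filter mixes the delayed values of the neighbors with the output of the previous filter.

> **Algorithm 1: Cascaded Gradient Algorithm with Delays**
>
> 1. **Initialize:** Choose $\alpha\in(0,1)$ and $c_0,\dots,c_s$. Set all variables to zero and $\tau_{ii}(t)=1$.
> 2. **Iteration:** For $t\ge0$, each node $i$ computes
> $$\begin{aligned} y_i^0(t)&=x_i(t-1)-\nabla f_i(x_i(t-1))/L,\\ y_i^l(t)&=(1-\alpha)\textstyle\sum_jW_{ij}\,y_j^l(t-\tau_{ji}(t))+\alpha\,y_i^{l-1}(t),\qquad l=1,\dots,s,\\ x_i(t)&=\textstyle\sum_{l=0}^s c_l\,y_i^l(t),\end{aligned}$$
> and sends $(y_i^1(t),\dots,y_i^s(t))$ to its neighbors.

Put $\gamma=\min\{1,1-\sigma_1\}$ and $\eta(\sigma)=\alpha/(1-(1-\alpha)\sigma)$. We use two choices of coefficients.

- The *plain* choice has $c_s=1$ and all other $c_l=0$. For $s=1$ it is the distributed gradient method.
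- The *spectral* choice has $s=r$, $\alpha\le\gamma/(16r\kappa)$ and
$$\sum_l c_l\theta^l=\prod_{j=1}^r\frac{\theta-\eta(\sigma_j)}{1-\eta(\sigma_j)} .$$

Cascades of averaging filters were used for dynamic consensus in [9], and polynomials that vanish at the eigenvalues are standard in finite-time consensus [11]. Combining the two keeps $\sum_l|c_l|$ close to one. This is what allows the gradient to be fed back safely under delays.

## 4 Convergence Results

We first describe the limits that a delay-proof method can have. We then derive the message size needed for exactness, and the optimal rate below that size.

**Lemma 2.** *Let Assumption 2 hold, and let a linear method with $s$ vectors per message be delay-proof on averaging problems. Then there is a rational function $K$, with numerator of degree at most $s$ and no pole at $\sigma_0,\dots,\sigma_r$, such that*

$$x^\infty(\varphi)=K(\sigma_j)\,\varphi\qquad\text{whenever }W\varphi=\sigma_j\varphi .$$

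Without delays this fails. The gain of EXTRA, for example, is $1$ at $\sigma=1$ and $0$ at every other eigenvalue. The lemma says that such a jump cannot survive time-varying delays.

*Proof sketch.* The details are in Sections 6.1 and 6.2.

(a) By replaying old messages, the delays can give an independent sign to each type of walk in the graph. This bounds the total absolute gain of every feedback loop of the method.

(b) That bound keeps each loop stable for complex $\sigma$ in an ellipse around $[-1,1]$. The ellipse has an interior because $q\ge2$.

(c) Stability on the ellipse lets us choose an equilibrium that depends rationally on $\sigma$ and stays finite at every eigenvalue. Cramer's rule bounds the degree. ∎

**Theorem 3.** *Under Assumptions 1 and 2, an exact delay-proof linear method with $s$ vectors per message exists if and only if $s\ge r$. The condition is necessary already for averaging problems.*

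*Proof.* Exactness gives $K(1)=1$ and $K(\sigma_1)=\dots=K(\sigma_r)=0$ in Lemma 2, so $s\ge r$. Sufficiency is Theorem 5(2) below. ∎

**Theorem 4.** *Under Assumption 2, there is a constant $c>0$, depending only on $\mathcal G$, with the following property. Every linear method with $1\le s<r$ that is delay-proof on averaging problems satisfies*

$$1+T\ \ge\ c\,\varepsilon^{-1/s}.$$

*Proof sketch.* A settling time $T$ keeps the gain near its value at $\sigma=1$ over an interval of length about $1/T$. A rational function of degree $s$ with this property cannot be much smaller than $T^{-s}$ at $s+1$ fixed points. See Section 6.3. ∎

The matching upper bounds hold on every connected graph. They are proved in Section 6.4.

**Theorem 5.** *Under Assumption 1, Algorithm 1 is delay-proof for both choices of coefficients, and*

$$\mathrm{err}_\tau(t)\le2R\exp\Big(-\frac{\alpha t}{4s\kappa\tau}\Big),$$

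*where $R$ is the largest of the norms $\|x_i^\infty\|$ and $\|x_i^\infty-\nabla f_i(x_i^\infty)/L\|$. In particular $T\le10s\kappa/\alpha$.*

1. *For the plain choice,*
$$\Big(\sum_i\|x_i^\infty-x^*\|^2\Big)^{1/2}\le\frac1\mu\Big(\frac\alpha\gamma\Big)^s\Big(\sum_i\|\nabla f_i(x^*)\|^2\Big)^{1/2}.$$
2. *For the spectral choice, $x_i^\infty=x^*$ for all $i$.*

The plain choice with $\alpha$ proportional to $\varepsilon^{1/s}$ therefore matches Theorem 4, up to a factor independent of $\varepsilon$ and of the delays.

**Remark.** The lower bounds also apply to methods whose coefficients repeat with period $P$, such as those with an inner gossip loop. Grouping $P$ steps gives a linear method with $Ps$ vectors per message, so exactness requires $Ps\ge r$.

## 5 Examples

### 5.1 Methods with a fixed message size

Every power of $W$ is a combination of $I,W,\dots,W^r$, so $r$ is at least the diameter. Hence no choice of constant parameters makes EXTRA, gradient tracking or ADMM exact and delay-proof on a regular graph with degree and diameter at least three. Momentum and additional local memory do not help. On the prism graph, which has degree three and diameter at least $n/4$, any exact delay-proof linear method sends at least $n/4$ vectors per message.

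### 5.2 Rings

The condition on the degree cannot be dropped. Consider relaxed ADMM [4] in the form

$$x_i(t)=\arg\min_x\Big\{f_i(x)+\tfrac12\sum_j\|x-\hat y_{ji}(t)\|^2\Big\},\qquad y_{ij}(t)=\tfrac12y_{ij}(t-1)+x_i(t)-\tfrac12\hat y_{ji}(t).$$

Take an averaging problem on a ring. There is an equilibrium $y_{ij}=\bar b+\lambda_{ij}$, where $\lambda$ is antisymmetric and $\sum_j\lambda_{ij}=b_i-\bar b$. Subtract it, and change the sign of the counterclockwise messages.

The recursion becomes a consensus iteration with an undelayed self-weight $\frac12$ and delayed weights $\frac16$ and $\frac13$. It converges to a common value, uniformly over patterns bounded by $\tau$ [5, §7.3]. That value cancels in $x_i$, since the two incoming links have opposite orientations. So one vector per message suffices for averaging on a ring, although $r=\lfloor n/2\rfloor$.

At degree three, the same method has $q|A(1)|+|B(1)|=\frac32$, which violates Lemma 8 below.

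## 6 Proofs of Main Results

Until Section 6.4, Assumption 2 holds and (3) is delay-proof on averaging problems.

### 6.1 Auxiliary Lemmas

Call a subspace of $\mathbb R^s$ *invariant* if all $A_k$ and $B_k$ map it into itself. Messages lie in the smallest invariant subspace containing all $h_k$. We restrict to that subspace, and then take the quotient by its largest invariant subspace annihilated by all $C_k$. This leaves the estimates unchanged and does not increase $s$. From now on, the method is reduced in this way.

A *disturbance* is a term added to the readings (2). An *impulse run of $v$* has $b=0$ and a single disturbance $v$, on one link at time $0$. A *$v$-probe* has $b=0$ and two parts. For $t<\Lambda$, each link $e$ reads exactly $\theta_e(t)v$, where $\theta_e(t)\in[-1,1]$. From time $\Lambda$ on, the probe follows some pattern without disturbances.

Linearity gives two observations.

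**(O1)** If two patterns differ only in one entry $\tau_e(t)$, their runs differ by an impulse run started on $e$ at time $t$. The impulse is the difference of the two messages read.

**(O2)** Fix a $v$-probe, and consider a run in which every link with $\theta_e\not\equiv0$ has already sent $v$. Continue the run for $\Lambda$ steps, letting $e$ read $v$ with probability $\max\{\theta_e(t),0\}$ and the zero message of time $-1$ otherwise. Then follow the pattern of the probe. Do the same with $-\theta$. The difference of the two expected runs is the probe, shifted in time.

**Lemma 6.** *For every $\tau$, the following hold uniformly over patterns bounded by $\tau$.*

1. *In every impulse run, the estimates tend to zero.*
2. *In every undisturbed run and every impulse run, $y_e(t)-y_e(t-1)\to0$ on all links.*

*Proof.* (1) Let $U$ be the subspace of impulses for which the claim holds on all links and for all $\tau$. Take $b=\mathbf 1$ and let all links read zero through time $k$, so that $y_e(k)=h_k$. At time $k+1$, let $e$ read either $y_e(k)$ or zero, and continue with any pattern bounded by $\tau$. Both patterns are bounded by $\max\{\tau,k+2\}$, so both runs tend uniformly to $x^\infty$. By (O1), $h_k\in U$.

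Now let $v\in U$. Repeat the argument with an impulse run of $v$ on a link entering the tail of $e$. Then $y_e(k)$ is $A_kv$ or $B_kv$, according to the link chosen. So $U$ is invariant, and $U=\mathbb R^s$.

(2) Fix $b$ or the impulse. Let $U'$ be the space of row vectors $\ell$ such that $\ell(y_e(t)-y_e(t-1))\to0$ uniformly, for all $e$ and $\tau$. Given a pattern through time $t$, put $\Delta=y_e(t)-y_e(t-1)$. Continue in two ways, with $e$ reading $y_e(t)$ or $y_e(t-1)$ at time $t+1$. Let every other reading through time $t+1+k$ refer to time $t$.

At time $t+1+k$, the estimates at the head of $e$ differ by $C_k\Delta$, so $C_k\in U'$. The messages leaving that node differ by $A_k\Delta$ or $B_k\Delta$, and they agreed at time $t$. Hence $\ell\in U'$ implies $\ell A_k,\ell B_k\in U'$. The annihilator of $U'$ is thus invariant and annihilated by all $C_k$, so it is zero. ∎

With unit delays, all signals are rational functions of $z$. A rational sequence that tends to zero does so exponentially. Summing impulse runs therefore gives the following.

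**(O3)** With unit delays and any exponentially decaying disturbance, the messages converge and the estimates tend to $x^\infty(b)$.

For a word $w$ in two letters $\mathsf a,\mathsf b$, let $G_w(z)$ be the product obtained by substituting $qA(z)$ for $\mathsf a$ and $B(z)$ for $\mathsf b$. The next lemma lets the delays weight each word separately. It holds for any system of the form (3).

**Lemma 7.** *Fix $v$, an integer $m_0$, complex numbers $|a_w|\le1$, and a point $\omega$ on the unit circle that is not a pole of $A$, $B$ or $C$. For arbitrarily large $\Lambda$, and every $m\le m_0$, there are $v$-probes with first part of length $\Lambda$ and delays at most $2\Lambda$ that achieve the following.*

1. *If $m\ge1$, every link sends one common vector $\frac12\operatorname{Re}\sum_{|w|=m}a_wG_w(\omega)v+o(1)$.*
2. *For each of $\Lambda/2$ times in $[m\Lambda,(m+1)\Lambda)$, some probe has an estimate equal to $\frac{q+1}2\operatorname{Re}\sum_{|w|=m}a_wC(\omega)G_w(\omega)v+o(1)$ at that time.*

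*The errors tend to zero uniformly as $\Lambda\to\infty$.*

*Proof.* Let $\chi$ be the least common denominator of $A,B,C$. For large $M$, set

$$\beta(z)=\sum_{t=0}^{2M}\Big(1-\frac{|t-M|}M\Big)\omega^{M-t}z^t,\qquad \psi=\frac12\Big(\frac{\chi}{\chi(\omega)}\Big)^{m_0+1}\beta .$$

For a fixed polynomial $F$, the coefficients of $F\beta-F(\omega)\beta$ are $O(1/M)$. So the coefficients of $\psi$ have modulus at most one. Moreover, up to $m_0+1$ of the filters $A,B,C$, applied in succession to $v\psi$, give a polynomial of degree less than $3M-1$.

For a word $u$ of length at most $m$, define the signal

$$Y_u=\operatorname{Re}\sum_{|w|=m-|u|}a_{uw}G_w\,v\psi ,$$

with real parts taken coefficientwise. If $|u|<m$, then $Y_u=qA\,Y_{u\mathsf a}+B\,Y_{u\mathsf b}$. Hence link $(i,j)$ sends $Y_u$ when node $i$ reads $Y_{u\mathsf b}$ from $j$ and $Y_{u\mathsf a}$ from its other neighbors.

Divide time into phases of length $\Lambda=3M|\mathcal E|2^{m_0+1}$, made of slots of length $3M$. In phase $l=1,\dots,m$, make every link send every $Y_u$ with $|u|=m-l$, using one slot for each pair. The readings needed in phase $1$ are multiples of $v$, which the probe supplies. Those needed later are replays of the previous phase.

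All responses end within their slot, so slots do not interfere. After phase $1$, idle links read the last message of the previous phase, which is zero.

In phase $m+1$, let one node read $Y_\emptyset$ on all its links, starting at any of the first $\Lambda/2$ times. Its estimate is $(q+1)CY_\emptyset$. The coefficients of $z^M$ in $Y_\emptyset$ and in $(q+1)CY_\emptyset$ give the two claims. ∎

Choose a maximal chain of invariant subspaces and a basis adapted to it. Then $A(z)$ and $B(z)$ are block lower triangular, and no diagonal block has a nontrivial invariant subspace. The sums in the next lemma are those that define the $1$-radius of a family of matrices [17].

**Lemma 8.** *The diagonal blocks of $A$ and $B$ have absolutely summable coefficients. In each diagonal block,*

$$\sup_m\sum_{|w|=m}\|G_w(1)\|<\infty. \tag{4}$$

*Proof.* After an impulse in one block, the components in that block evolve by the diagonal block alone. So we may treat this block as the whole system, and Lemma 6(2) still holds for its impulse runs. Assume the block is nonzero.

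Let $N_\tau(v)$ be the supremum of $\|y_e(t)-y_e(t-1)\|$ over all $e$, all $t$, and all impulse runs of $v$ bounded by $\tau$. This is a finite seminorm. Its maximum $N_\tau^*$ on the unit sphere is positive.

The construction in Lemma 6(1) gives $N_\tau(A_kv),N_\tau(B_kv)\le2N_\tau(v)$ for $\tau\ge k+2$. Finitely many products of the $A_k,B_k$ span the unital algebra they generate. Applied to any unit vector, these products span the block. By compactness, every other unit vector is a combination of the results with uniformly bounded coefficients. So there is a constant $c_0$, independent of $\tau$, such that

$$\|v\|\,N_\tau^*\le c_0N_\tau(v)\qquad\text{for all $v$ and all large }\tau. \tag{5}$$

Let $v$ be of the form $A_kv'$ or $B_kv'$. Such vectors span the block, and each can be sent on any given link by an impulse run of $v'$. Suppose that a vector $y$ can be sent on any given link by some $v$-probe. We claim that

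$$\|y\|\le4c_0|\mathcal E|\,\|v'\|. \tag{6}$$

By (O1), each impulse run of $y$ bounded by $\tau$ is a difference of two $v$-probes. Each probe is a sum of $|\mathcal E|$ probes in which $\theta$ is supported on one link. By (O2), each of these is a difference of two averages of impulse runs of $v'$. For large $\tau$, all the patterns involved are bounded by $\tau$. Thus $N_\tau(y)\le4|\mathcal E|N_\tau(v')$, and (5) gives (6).

Taking $\theta$ to be an indicator function on one link, we can send $\sum_{k\in S}A_kv$ or $\sum_{k\in S}B_kv$ for any finite set $S$. These sums are bounded by (6), which proves absolute summability.

In particular, $\omega=1$ is not a pole. Lemma 7(1) and (6) then bound $\sum_{|w|=m}\pm G_w(1)v$, uniformly in $m$ and in the signs. Choosing the signs for one coordinate at a time gives (4). ∎

We also use the standard reduction of link functions to node functions on a regular graph [3]. If $W\varphi=\sigma\varphi$, let $E_\varphi(p,p')$ be the link function $y_{ij}=p\varphi_i+p'\varphi_j$. Then

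$$\sum_k y_{ki}=(q+1)(\sigma p+p')\varphi_i. \tag{7}$$

Consequently, the operations $y_{ij}\mapsto\frac1q\sum_{k\ne j}y_{ki}$ and $y_{ij}\mapsto y_{ji}$ act on $(p,p')$ by

$$H_{\mathsf a}=\begin{pmatrix}(q+1)\sigma/q&1\\-1/q&0\end{pmatrix},\qquad H_{\mathsf b}=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

Write $H_w$ for their product along a word $w$. Let $\mathcal D\subset\mathbb C$ be the filled ellipse centered at $0$ with real semiaxis $1$ and imaginary semiaxis $(q-1)/(q+1)$.

**Lemma 9.** *For $\sigma\in\mathcal D$, all entries of all $H_w$ have modulus at most $4$. For $\sigma\in[-1,1]$,*

$$|(\sigma,1)H_w(1,-1)^T|\le24(1-\sigma).$$

*Proof.* Every $\sigma\in\mathcal D$ equals $(q\rho+1/\rho)/(q+1)$ for some $\rho$ with $q^{-1/2}\le|\rho|\le1$. The recurrence $q\phi_{k+1}+\phi_{k-1}=(q+1)\sigma\phi_k$ then has characteristic roots $\rho$ and $\rho'=1/(q\rho)$, where $|\rho'|\le q^{-1/2}$. Start it from the values $0$ and $1$, in either order. Then $|\phi_{k+1}-\rho'\phi_k|\le1$, and so $|\phi_k|\le1/(1-q^{-1/2})<4$.

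On the infinite $(q+1)$-regular tree, put the values $0$ and $1$ at the ends of an edge and extend outward by this recurrence. The result is an eigenfunction $\varphi$ with eigenvalue $\sigma$, bounded by $4$. The norm $\|E_\varphi(p,p')\|_\infty$ on $\mathbb C^2$ is at least $\max\{|p|,|p'|\}$, and it is at most $4$ on the basis vectors. Neither $H_{\mathsf a}$ nor $H_{\mathsf b}$ increases it. This proves the first claim.

For the second, write $(\sigma,1)H_w=(a,a')$, so that $|a|\le8$. For the empty word, $|a-a'|=1-\sigma$. Appending $\mathsf b$ changes the sign of $a-a'$. Appending $\mathsf a$ turns it into $\big(a-a'-(q+1)(1-\sigma)a\big)/q$. Since $(24+8(q+1))/q\le24$, induction gives the claim. ∎

### 6.2 Proof of Lemma 2

**Step 1: Equilibria.** Let $\bar A,\bar B,\bar C,\bar h,\bar g$ be the constant terms in the Laurent expansions at $z=1$ of $A$, $B$, $C$, $(1-z)h$ and $(1-z)g$. Consider the block triangular equations

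$$y_{ij}=\bar A\sum_{k\ne j}y_{ki}+\bar By_{ji}+\bar hb_i. \tag{8}$$

We show that every solution of the first $l$ blocks extends to the next block, and that every full solution satisfies

$$x_i^\infty(b)=\bar C\sum_ky_{ki}+\bar gb_i. \tag{9}$$

We prove inductively that each partial solution has the following property. If the readings in its blocks are held at its values from time $0$, the messages sent in those blocks converge to the same values. This is vacuous for $l=0$.

Suppose it holds for a solution of $l$ blocks. The convergence is exponential, so holding these readings fixed amounts to unit delays with an exponentially decaying disturbance. Let the other blocks run undisturbed. By (O3), their messages converge.

The diagonal filters of block $l+1$ are summable. So the input that this block receives from $b$ and from the earlier blocks also converges. Its limit is the value at $z=1$ of $1-z$ times its series, which is the corresponding term of (8). The limit of block $l+1$ therefore extends the solution. Any extension has the inductive property, again by summability. For a full solution, the same reasoning applied to the estimates gives (9).

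Now refine the blocks so that each diagonal pair $(\bar A,\bar B)$ has no nontrivial common invariant subspace. The bound (4) passes to the smaller blocks, and so does the extension property. To see the latter, note that (4) makes the operator of each old diagonal block of (8) power-bounded. Its eigenvalue $1$ is then semisimple, so fixed vectors of a quotient lift to fixed vectors. From now on, "block" refers to the refined blocks.

**Step 2: One eigenvector at a time.** Let $b=\varphi$ be a real eigenvector with eigenvalue $\sigma_*$. On pairs $\mathbf p=(p,p')$, the operator in (8) acts by $G(\sigma_*)$, where

$$G(\sigma)=H_{\mathsf a}\otimes q\bar A+H_{\mathsf b}\otimes\bar B=\begin{pmatrix}(q+1)\sigma\bar A&q\bar A+\bar B\\ \bar B-\bar A&0\end{pmatrix}.$$

Call $\mathbf p$ a *solution at $\sigma_*$* if $E_\varphi\mathbf p$ solves (8).

Partial solutions at $\sigma_*$ also extend. Indeed, the next block equation has the form $(I-\mathcal S)y=f$. It is solvable by Step 1, and $f$ lies in the image of $E_\varphi$. If $\Pi$ is the spectral projection of $\mathcal S$ at $1$, then $(I-\mathcal S+\Pi)^{-1}f$ is a solution. It is a polynomial in $\mathcal S$ applied to $f$, so it stays in that image.

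If $E_\varphi\mathbf p=0$, summing over incoming and outgoing links gives $\sigma_*p+p'=p+\sigma_*p'=0$. So $E_\varphi$ is injective when $|\sigma_*|<1$. When $\sigma_*=\pm1$, its kernel is $\{p'=-\sigma_*p\}$, and $G(\sigma_*)$ acts there as $\sigma_*(\bar A-\bar B)$.

In Steps 3 to 5, all matrices refer to one diagonal block.

**Step 3: If $\bar A\ne0$, then $\bar A-\bar B$ has no eigenvalue $\pm1$.** Fix a Banach limit, and let $\nu(v)$ be its value on the bounded sequence $\sum_{|w|=m}\|G_w(1)v\|$. Then $\nu$ is a seminorm with $\nu(v)=q\nu(\bar Av)+\nu(\bar Bv)$. Its kernel is invariant under $\bar A$ and $\bar B$.

Suppose $(\bar A-\bar B)v=\pm v$ with $v\ne0$. For every $m$,

$$v=\sum_{|w|=m}\pm q^{-\#w}G_w(1)v,$$

where $\#w$ counts the letters $\mathsf a$. Hence $\nu(v)\ge\|v\|$, and $\nu$ is a norm by irreducibility. Also

$$\sum_{|w|=m}\nu(G_w(1)v)=\nu(v)\le\sum_{|w|=m}q^{-\#w}\nu(G_w(1)v).$$

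Since $q\ge2$, this forces $G_w(1)v=0$ whenever $\#w\ge1$. So the vectors $\bar B^kv$ span an invariant subspace on which $\bar A$ vanishes. That subspace is the whole block, and $\bar A=0$.

**Step 4: A local normal form.** Put $\delta=\sigma-\sigma_*$. We claim that there are matrix functions $P_1,P_2$, analytic and invertible near $\delta=0$, with

$$P_1\,(I-G(\sigma))\,P_2=\operatorname{diag}(I,\ \delta I,\ 0). \tag{10}$$

Any of the three parts may be absent.

Since $G(\sigma)^m=\sum_{|w|=m}H_w\otimes G_w(1)$, Lemma 9 and (4) bound all powers of $G(\sigma)$ uniformly on $\mathcal D$. There is also an open half-plane $\mathcal H$ of directions that point from $\sigma_*$ into $\mathcal D$.

We use the following fact [12, Ch. II]. An analytic matrix function is locally analytically similar to one with two diagonal blocks, which separate a chosen eigenvalue of its value at $\delta=0$ from the other eigenvalues.

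The eigenvalue $1$ of $G(\sigma_*)$ is semisimple, so its block has the form $I-\delta F(\delta)$. For $\xi\in\mathcal H$, take the $m$-th power at $\delta=\xi/m$ and let $m\to\infty$. This shows that $\exp(-\xi F(0))$ is bounded on $\mathcal H$. So the eigenvalue $0$ of $F(0)$ is semisimple. Split $F$ in turn into $F_1$ and $F_2$, with $F_1(0)$ invertible and $F_2(0)=0$.

If $F_2\not\equiv0$, write $\delta F_2(\delta)=\delta^kF_3+O(\delta^{k+1})$ with $k\ge2$ and $F_3\neq0$. Taking $m$-th powers at $\delta=\xi m^{-1/k}$ shows that $\exp(-\xi^kF_3)$ is bounded on $\mathcal H$. The numbers $\xi^k$ are dense in $\mathbb C$, so Liouville's theorem gives $F_3=0$, a contradiction. Hence $F_2\equiv0$, which proves (10).

**Step 5: Selecting a solution.** We find a constant matrix $Z$ such that $I-G(\sigma)+Z$ is invertible as a rational matrix and the following holds at every eigenvalue $\sigma_*$.

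> Let the input $f(\sigma)$ be rational and finite at $\sigma_*$, and suppose the block equation with input $f(\sigma_*)$ has a solution at $\sigma_*$. Then $\mathbf p(\sigma)=(I-G(\sigma)+Z)^{-1}f(\sigma)$ is finite at $\sigma_*$, and $\mathbf p(\sigma_*)$ is such a solution.

*Case $\bar A=0$.* Here $G$ is constant. Let $Z$ be its spectral projection at $1$. Then $\mathbf p$ is finite at $\sigma_*$, and $(I-G)\mathbf p=f-Zf$. By hypothesis, $f(\sigma_*)\in\operatorname{range}(I-G)+\ker E_\varphi$. The matrix $Z$ annihilates the first space and preserves the second. So $E_\varphi Zf(\sigma_*)=0$, as required.

*Case $\bar A\ne0$.* By Steps 2 and 3, $I-G(\sigma_*)$ is invertible on $\ker E_\varphi$. The hypothesis therefore gives $f(\sigma_*)\in\operatorname{range}(I-G(\sigma_*))$.

The zero part of (10) has the same size $k$ at every $\sigma_*$, namely the generic corank. Take $Z=UV^T$, where $U,V$ are real and have $k$ columns. Choose them so that the last $k$ rows of $P_1U$ and of $P_2^TV$ form invertible matrices at every $\sigma_*$. This excludes only finitely many proper algebraic sets.

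Put $\lambda=V^T\mathbf p$. In the coordinates of (10), the equation for $\mathbf p$ reads

$$\mathbf p_1+U_1\lambda=f_1,\qquad\delta\,\mathbf p_2+U_2\lambda=f_2,\qquad U_3\lambda=f_3,\qquad\sum_{l=1}^3V_l^T\mathbf p_l=\lambda .$$

It has a unique solution for small $\delta\ne0$. Both $f_2$ and $f_3$ vanish at $\delta=0$. Hence $\lambda$ vanishes there, and $\mathbf p_1,\mathbf p_2,\mathbf p_3$ are finite. Since $Z\mathbf p=U\lambda$ vanishes at $\sigma_*$, the vector $\mathbf p(\sigma_*)$ is a solution.

**Step 6: The function $K$.** Return to the full system, and place the matrices $Z$ along its block diagonal. Define

$$\begin{pmatrix}p(\sigma)\\p'(\sigma)\end{pmatrix}=(I-G(\sigma)+Z)^{-1}\begin{pmatrix}\bar h\\0\end{pmatrix},\qquad K(\sigma)=\bar g+(q+1)\bar C\big(\sigma p(\sigma)+p'(\sigma)\big).$$

By Steps 2 and 5 and induction over the blocks, $(p,p')$ is finite at every eigenvalue and is a solution there. Equations (7) and (9) give $x^\infty(\varphi)=K(\sigma_*)\varphi$.

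Finally, $K(\sigma)\det(I-G(\sigma)+Z)$ is the determinant of $I-G(\sigma)+Z$ bordered by one row and one column. In that matrix, $\sigma$ occurs affinely and only in the $s$ columns belonging to $p$. So the numerator of $K$ has degree at most $s$. ∎

### 6.3 Proof of Theorem 4

We may assume $T<\infty$ and $\varepsilon\le\frac12$. With $b=\mathbf 1$ and unit delays, all links carry the same message $y(t)$. By Lemma 6 it converges exponentially to some $y^*$. All estimates tend to a number $K_0$ with $|K_0-1|\le\varepsilon$.

**Step 1.** Let $\omega$ lie on the unit circle and not be a pole of $A$, $B$ or $C$. We claim that

$$(q+1)\sum_w|C(\omega)G_w(\omega)y^*|\le16T. \tag{11}$$

Fix $t_0$ and $m_0$. Apply Lemma 7(2) with $v=y(t_0)$, choosing $|a_w|=1$ so that every term is nonnegative. By (O2), each probe is a difference of two averages of runs with $b=\mathbf 1$. For large $\Lambda$, their patterns are bounded by $\tau=2\Lambda$. So for each $m\le m_0$ there are $\Lambda/2$ times $t$ with

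$$2\,\mathrm{err}_\tau(t)\ge\frac{q+1}2\sum_{|w|=m}|C(\omega)G_w(\omega)v|-o(1).$$

These times are distinct for different $m$. Sum over them and divide by $\tau$. Letting $\Lambda$, then $t_0$, then $m_0$ tend to infinity gives (11).

**Step 2.** Put $G(z,\sigma)=H_{\mathsf a}\otimes qA(z)+H_{\mathsf b}\otimes B(z)$ and

$$\Phi(z,\sigma)=(q+1)\,\big(\sigma C(z),\ C(z)\big)\,\big(I-zG(z,\sigma)\big)^{-1}\begin{pmatrix}y^*\\-y^*\end{pmatrix}.$$

Let $W\varphi=\sigma_l\varphi$, and use unit delays. The messages $y_{ij}(t)=\varphi_i\,y(t)$ form the run with data $\varphi$ and disturbance $(\varphi_j-\varphi_i)y(t-1)$ on link $(i,j)$. Its estimates tend to $K_0\varphi$.

The undisturbed run differs from this one by the response to the opposite disturbance. By (O3), replacing $y(t-1)$ by $y^*$ does not change the limit of that response. The estimates of the response then have the series $\Phi(z,\sigma_l)\varphi/(1-z)$. The definition of the bias gives

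$$\Big|K_0+\lim_{z\to1}\Phi(z,\sigma_l)\Big|\le\varepsilon,\qquad l=1,\dots,r. \tag{12}$$

Next, at $z=\omega$, replace the inverse in $\Phi$ by $(I-\zeta G(\omega,\sigma))^{-1}$. The resulting rational function of $\zeta$ has the Taylor series

$$(q+1)\sum_w\zeta^{|w|}\,\big[(\sigma,1)H_w(1,-1)^T\big]\,C(\omega)G_w(\omega)y^* .$$

By Lemma 9 and (11), this converges absolutely for $|\zeta|\le1$. Hence, wherever the inverse exists,

$$|\Phi(\omega,\sigma)|\le384\,T\,(1-\sigma),\qquad\sigma\in[-1,1]. \tag{13}$$

**Step 3.** Let $\varepsilon'>\varepsilon$. For each $l$, the matrix $I-zG(z,\sigma_l)$ is singular for only finitely many $z$. By (12), we can therefore fix $\omega$ near $1$ such that these matrices are invertible and $|K_0+\Phi(\omega,\sigma_l)|\le\varepsilon'$ for $l=1,\dots,r$.

As in Step 6 of Section 6.2, $K_0+\Phi(\omega,\sigma)=P(\sigma)/Q(\sigma)$ for polynomials of degree at most $s$. Normalize so that $\max_{[-1,1]}|Q|=1$. Since $r\ge s+1$, Lagrange interpolation gives $|P|\le c_1\varepsilon'$ on $[-1,1]$, where $c_1$ depends only on $\mathcal G$.

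Put $\delta=1/(1536(1+T))$. By (13), $|P/Q|\ge\frac14$ on $[1-\delta,1]$, apart from finitely many points. So $|Q|\le4c_1\varepsilon'$ on that interval. Chebyshev's bound on the growth of a polynomial outside an interval now gives

$$1=\max_{[-1,1]}|Q|\le4c_1\varepsilon'\,(8/\delta)^s .$$

Letting $\varepsilon'\downarrow\varepsilon$ proves the theorem. ∎

### 6.4 Proof of Theorem 5

We have $0<\eta(\sigma_j)\le\alpha/\gamma$ for $j\ge1$. For the spectral choice, this gives

$$\sum_l|c_l|=\prod_{j=1}^r\frac{1+\eta(\sigma_j)}{1-\eta(\sigma_j)}\le1+\frac1{4\kappa}.$$

The same bound is trivial for the plain choice.

Give $x_i$ the weight $1$, and give $y_i^l$ the weight

$$\pi_l=1-\frac1\kappa+\frac l{2s\kappa}\in\Big[\frac12,\ 1-\frac1{2\kappa}\Big].$$

Suppose that two sets of inputs to an iteration differ, variable by variable, by at most $D$ times the weight. The gradient step is $(1-1/\kappa)$-Lipschitz, so the values of $y_i^0$ differ by at most $\pi_0D$. By induction on $l$, the values of $y_i^l$ differ by at most

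$$\big((1-\alpha)\pi_l+\alpha\pi_{l-1}\big)D=\Big(\pi_l-\frac\alpha{2s\kappa}\Big)D .$$

The values of $x_i$ differ by at most $(1+\frac1{4\kappa})(1-\frac1{2\kappa})D\le(1-\frac1{4\kappa})D$.

Thus the iteration on $(x,y^1,\dots,y^s)$ contracts the weighted maximum norm by the factor $1-\alpha/(4s\kappa)$. It has a unique fixed point, which does not depend on the delays. Under a pattern bounded by $\tau$, induction shows that the error at time $t$ has been contracted at least $\lfloor t/\tau\rfloor+1$ times.

At the fixed point, $y^l=\eta(W)^ly^0$, and $\eta(W)$ is stochastic. So the initial error is at most $2R$, which proves the bound on $\mathrm{err}_\tau$. For $b=\mathbf 1$ we have $R=1$, and summing over $t$ gives the bound on $T$.

The fixed point satisfies

$$x^\infty=K(W)\big(x^\infty-\nabla F(x^\infty)/L\big),\qquad K=\sum_lc_l\,\eta^l,$$

where $\nabla F$ stacks the local gradients.

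For the plain choice, $K(W)$ has norm one and fixes $\mathbf 1$. On $\mathbf 1^\perp$ its norm is at most $(\alpha/\gamma)^s$. Since $\sum_i\nabla f_i(x^*)=0$,

$$\|x^\infty-x^*\mathbf 1\|\le\Big(1-\frac1\kappa\Big)\|x^\infty-x^*\mathbf 1\|+\Big(\frac\alpha\gamma\Big)^s\frac{\|\nabla F(x^*\mathbf 1)\|}L .$$

This proves (1). For the spectral choice, $K(W)=\frac1n\mathbf 1\mathbf 1^T$. The same inequality then holds without its last term, which proves (2). ∎

## 7 Concluding Remarks

We have determined what time-varying delays of unknown size cost a linear method on a regular graph of degree at least three. Exactness needs $r$ vectors per message. With $s<r$ vectors, the best settling time is of order $\varepsilon^{-1/s}$ in units of the delay, and a cascade built on the distributed gradient method attains it.

Three questions remain. Our delay patterns deliver messages out of order, and we do not know whether the threshold is still $r$ when order is preserved. We also do not know whether arbitrary local labels on the links help a method that must work on all graphs. Finally, our rates are sharp in $\varepsilon$ and $\tau$, but we have not optimized their dependence on $\kappa$ or on the spectral gap.

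## A Appendix

### A.1 Extension to Nonlinear Methods

Keep the nodes anonymous, as in [1], but let the common program be any fixed map of a node's finite-dimensional memory, its readings and $b_i$. Assume that the map commutes with permutations of the neighbors, sends zero to zero, and is differentiable at zero. Each message consists of $s$ real numbers. The following linearization argument is in the spirit of [16].

**Corollary 10.** *Let Assumption 2 hold. Suppose that for every $\tau$ there are a neighborhood of $b=0$ and a sequence $\rho_\tau(t)\to0$ such that*

$$\max_i|x_i(t)-\bar b|\le\rho_\tau(t)\,\|b\|$$

*for all $b$ in that neighborhood and all patterns bounded by $\tau$. Then $s\ge r$.*

*Proof.* Fix a pattern, a time $t$ and a vector $b$. Run the method on the data $\lambda b$, divide by $\lambda$, and let $\lambda\to0$. By the chain rule, the estimates tend to those of the linearized program on the data $b$. That program has the form (3) and inherits the displayed bound for every $b$. It is therefore exact and delay-proof on averaging problems. The proof of Lemma 2 uses only (3), so $s\ge r$ as in Theorem 3. ∎
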